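# The Minimax Exponent for Regression Coefficients in Heteroskedastic Binary Response Models with a Smooth Index Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note determines the minimax exponent for the regression coefficients of a heteroskedastic probit model with $k$ continuous regressors. The assumptions concern a region around the hyperplane where the index vanishes. There the choice probability is Hölder of order $p>1$ and the scale function is bounded. The regressor density is bounded above and below, and is Hölder of order $s\ge 1/2$ along the index only. The exponent is the smallest of three explicit numbers, one of which is the $p/(2p+1)$ of Horowitz (1993) and Khan (2011). Their bound is attained when $p>k/2$, but for larger $k$ it can be too optimistic by a power of the sample size. When $s=1$, as in Khan's model, it is attainable for every $p>1$ if and only if $k\le14$.

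JEL Classification: C13, C14, C25

Key Words: binary response, heteroskedasticity, probit, maximum score, minimax rates.

## 1 The Model and Its Optimal Rate of Convergence

A probit model with an unknown scale function is another way of writing the median-restricted binary response model of Manski (1985); see Khan (2013). Chamberlain (1986) ruled out regular $\sqrt n$ estimation of its coefficients. The smoothed maximum score estimator of Horowitz (1992) converges at the rate $n^{-p/(2p+1)}$ if, along the index, the choice probability has $p$ derivatives and the regressor density has $p-1$. Horowitz (1993) proved that this rate is optimal. Khan (2011) asks for smoothness $p>k/2$ of the choice probability in all $k$ regressors, but for only one derivative of the density along the index. His Theorem 1.1 says that no estimator converges faster than $n^{-p/(2p+1)}$. It does not say whether that rate is attained, or what happens when $p\le k/2$.

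Later work has produced other estimators with Horowitz's rate, for example Blevins and Khan (2013). Chen, Gao and Wen (2025, Theorem 2) reach it when the order of smoothness exceeds the number of regressors. Gao and Xu (2022) obtain rates that deteriorate with $k$, but these concern one particular estimator. Feng, Ning and Zhao (2022) extend the theory to sparse coefficient vectors, with an exponent of the same form. We know of no published minimax bound for this model whose exponent depends on a fixed $k$.

Here we remove the restriction $p>k/2$, strengthen the bound, and construct an estimator that attains the new exponent.

We need some notation. Let $d=k-1\ge1$, and write $x=(\tilde x',x_k)'$ and $\beta_0=(\theta_0',1)'$. For $\gamma>0$ let $m=\lceil\gamma\rceil-1$. The $\Lambda^\gamma$ norm of a function is the largest of the sup norms of its derivatives of order at most $m$ and the Hölder constants, with exponent $\gamma-m$, of those of order $m$. Put
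$$S_0=\{x:\ \tilde x\in[-1,1]^d,\ |x'\beta_0|\le1\}.$$
Let $\mathcal P=\mathcal P(k,p,s,M)$ be the set of laws that satisfy the following conditions.

**HP1** The $(y_i,x_i)$ are i.i.d. with $y_i=I[x_i'\beta_0-\sigma_0(x_i)\epsilon_i\ge0]$. Here $\epsilon_i$ is standard normal and independent of $x_i$, $\sigma_0>0$, and $\|\theta_0\|\le M$.

**HP2** On $S_0$ the regressors have a Lebesgue density $f$ with $1/M\le f\le M$.

**HP3** For every $\tilde x\in[-1,1]^d$, the function $z\mapsto f(\tilde x,z-\tilde x'\theta_0)$ has $\Lambda^s$ norm at most $M$ on $[-1,1]$.

**HP4** With $g_0=1/\sigma_0$, the function $\Phi(x'\beta_0\,g_0(x))$ has $\Lambda^p$ norm at most $M$ on $S_0$.

**HP5** $g_0\ge1/M$ on $S_0$.

HP3 imposes no smoothness in $\tilde x$. With $s=1$ it is a uniform version of Khan's condition OR3, and $s=p-1$ corresponds to Horowitz's condition. HP4 is a local version of Khan's OR4. HP2 and HP5 make identification uniform over the class. Some condition like HP5 is needed, since the data lose all information on $\beta_0$ as $g_0\to0$. HP2 also requires all $k$ regressors to be continuous.

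Define
$$r_1=\frac{p}{2p+1},\qquad r_2=\frac{(s+1)(k+2)+3(p-1)}{(2s+3)(k+2)+4(p-1)},\qquad r_3=\frac{(s+1)(k-1)+p-1}{(2s+3)(k-1)},$$
and let $r=\min\{r_1,r_2,r_3\}$. Estimators may be randomized and may depend on $(k,p,s,M)$. The proofs are in the appendix.

**Theorem 1.1** *Let $k\ge2$, $p>1$ and $s\ge1/2$, and let $M$ exceed a constant that depends only on $(k,p,s)$.*

*(i) For every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}P\big(\|\hat\theta-\theta_0\|\ge n^{-r-\varepsilon}\big)\ge\tfrac14 .$$
*If $r=\min\{r_1,r_2\}$, then $n^{-r-\varepsilon}$ can be replaced by $cn^{-r}$ for some $c>0$.*

*(ii) There is an estimator $\hat\theta$ such that*
$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(\|\hat\theta-\theta_0\|\ge Cn^{-r}\big)=0 .$$

The laws used to prove (i) also satisfy Khan's conditions OR1–OR5, apart from the inequality $p>k/2$, provided the radius of the ball in OR4 is large enough. So (i) is also a bound for his model.

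**Corollary 1.2** *Under the assumptions of Theorem 1.1, the rate $n^{-p/(2p+1)}$ is attainable uniformly over $\mathcal P$ if and only if*
$$s\ \ge\ (p-1)\max\Big\{1-\frac{2p+3}{k+2},\ 1-\frac{2p+1}{k-1}\Big\}. \tag{1.1}$$
*This holds whenever $k\le2p+1$, and hence whenever $p>k/2$. For $s=1$, it holds for all $p>1$ if and only if $k\le14$.*

Both new exponents occur when $s=1$. For $(p,k)=(8,21)$ we have $r=r_2=67/143<8/17$. For $(p,k)=(4,31)$ we have $r=r_3=21/50<4/9$.

The right side of (1.1) tends to $p-1$ as $k\to\infty$. Horowitz's condition on the density is therefore the weakest in our range of $s$ that works in every dimension. In each fixed dimension, however, smoothness of the choice probability partly replaces smoothness of the density. If $p>s+1$, then $r$ is strictly larger than $(s+1)/(2s+3)$, the exponent that Horowitz's conditions deliver with $s$ derivatives of the density.

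The three exponents arise as follows. A kernel average over a slab of width $h$ around the hyperplane has variance $1/(nh)$. Its bias is $h^p$, plus a term of order $h^{1+s}$ caused by the slope of the choice probability. Subtracting a slope estimated on cubes of side $b$ reduces the latter term to $h^{1+s}b^{p-1}$. There are two limits on $b$.

- The noise in the slope estimate must not dominate, which requires $nb^{k+2}\gtrsim h^2$. This gives $r_2$.
- Most cubes may be empty, but the long columns through them, parallel to the $x_k$ axis, must contain data from which to learn the density. This requires $nb^{k-1}\gtrsim1$ and gives $r_3$.

The proofs borrow several ideas. Coupled random signs in two nuisance functions come from Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), and were localized by Kennedy, Balakrishnan, Robins and Wasserman (2024). Aronow and Lopatto (2026) match density-weighted moments in sparsely occupied cells to obtain lower bounds for variance estimation. Our third case uses that idea with different priors. Undersmoothing with sample splitting follows Newey and Robins (2018). The recursion in Lemma A.2 is related to the higher order corrections of Robins, Li, Tchetgen Tchetgen and van der Vaart (2008) and to the multilevel telescoping of Giles (2008).

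Two matters remain open. When $r_3<\min\{r_1,r_2\}$, the theorem determines the exponent but leaves a factor $n^{o(1)}$ undetermined. The range $0<s<1/2$ is not treated.

## A Appendix

Write $v=\tilde x$, $Y=2y-1$ and $\eta(x)=E[Y\mid x]=2\Phi(x'\beta_0g_0(x))-1$. Constants do not depend on $n$ or on the law in $\mathcal P$, and $n$ is taken large. Other notation is local to each subsection.

For $0<t<1/2$ and $h=n^{2t-1}$, comparing powers of $n$ gives
$$\begin{aligned}
h^p\le n^{-t}&\iff t\le r_1,\\
h^{1+s}(h^2/n)^{(p-1)/(k+2)}\le n^{-t}&\iff t\le r_2,\\
h^{1+s}n^{-(p-1)/d}\le n^{-t}&\iff t\le r_3,
\end{aligned}\tag{A.1}$$
and in each line equality corresponds to equality. Clearing denominators gives
$$r_2\ge r_1\iff s\ge(p-1)\Big(1-\frac{2p+3}{k+2}\Big),\qquad r_3\ge r_1\iff s\ge(p-1)\Big(1-\frac{2p+1}{d}\Big).\tag{A.2}$$

### A.1 Proof of Theorem 1.1(i)

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $H$ dominates total variation, and $H^2$ is jointly convex and subadditive over products. For Poisson processes with intensities $q\nu$ and $\tilde q\nu$, we have $H^2\le\int(\sqrt q-\sqrt{\tilde q})^2d\nu$. For mixtures we use the following bound.

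**Lemma A.1** *Let $\nu$ be a finite measure. Under each of two priors, with expectations $E^+$ and $E^-$, let $q$ be a random function with $1/K\le q\le K$ and $\|q-1\|_{L^2(\nu)}\le K$. Let $P^\pm$ be the corresponding mixtures of Poisson processes with intensity $q\nu$, and put $D_j=E^+(q-1)^{\otimes j}-E^-(q-1)^{\otimes j}$. Then, with $C$ depending only on $K$,*
$$H^2(P^+,P^-)\le\sum_{j\ge1}\frac{C^j}{j!}\|D_j\|^2_{L^2(\nu^j)} .$$

*Proof.* Put $\bar q=\exp(E^-\log q)\in[1/K,K]$. Then $\|\bar q-1\|\le C$ and
$$\int(E^-q-\bar q)\,d\nu\le\int E^-(q-1-\log q)\,d\nu\le C.$$
Let $\bar E$ denote expectation under the Poisson law with intensity $\bar q\nu$. The likelihood ratio of $q$ against this law is $\mathcal L_q=e^{-\int(q-\bar q)d\nu}\prod(q/\bar q)$, the product being over the points of the process. Jensen's inequality gives $E^-\mathcal L_q\ge\exp(E^-\log\mathcal L_q)\ge e^{-C}$. Also
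$$\bar E\,\mathcal L_q\mathcal L_{\tilde q}=\exp\int\frac{(q-\bar q)(\tilde q-\bar q)}{\bar q}\,d\nu .$$
Expanding this exponential,
$$H^2\le e^C\,\bar E(E^+\mathcal L_q-E^-\mathcal L_q)^2\le e^C\sum_{j\ge1}\frac{K^j}{j!}\big\|E^+(q-\bar q)^{\otimes j}-E^-(q-\bar q)^{\otimes j}\big\|^2 .$$
Write $q-\bar q=(q-1)-(\bar q-1)$. By the Cauchy–Schwarz inequality the last squared norm is at most $2^j\sum_{i=1}^j\binom ji\|D_i\|^2\|\bar q-1\|^{2(j-i)}$. Summing over $j$ for each fixed $i$ proves the lemma. ∎

**The hypotheses.** In this subsection $z=x_k$. Let $f_*$ be the density under which $v$ is uniform on $[-1,1]^d$ and $z$ is an independent standard normal variable. Fix three smooth functions:

- $\eta_*(z)$ is odd, nondecreasing, bounded by $1/2$, equal to $z/4$ on $[-1,1]$, and constant for $z\ge2$;
- $\chi(z)\in[0,1]$ equals 1 on $[-1,1]$ and is supported in $(-2,2)$;
- $B(v)\in[0,1]$ equals 1 on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$.

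For a separation $\delta\to0$, put $W=\delta^{1/p}$ and
$$\eta^0(x)=\eta_*(z)+zA(x),\qquad \eta^1(x)=\eta^0(x)+\delta v_1\chi(z/W)\big(\tfrac14+A(x)\big).$$
These will correspond to $\theta_0=0$ and $\theta_0=(\delta,0,\dots,0)'$. We now define the random function $A$, together with a random density that hides the difference.

Choose a fixed integer $J$ and numbers $u_1<\dots<u_{J+1}=W$ with $u_{i+1}>2u_i$. The function $\omega_i(z)=\chi(z/u_{i+1})-\chi(z/u_i)$ is supported in the *shell* $u_i\le|z|\le2u_{i+1}$. Give shell $i$ a side length $b_i\to0$ with $W/b_i\to0$, and an amplitude $\alpha_i$ that is nonincreasing in $i$.

Partition $\mathbb R^d$ into a grid of half-open cubes $I$ with side $b_i$ and centers $c_I$. Divide these into $2^d$ *layers* according to the parities of their grid coordinates. Within a layer, the concentric cubes $I^+$ of side $2b_i$ tile $\mathbb R^d$. Number all $L=2^dJ$ layers so that the shell index $i(l)$ is nondecreasing.

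Each cube of each layer carries an independent triple $(U,\lambda,\mu)$. Here $U>0$ has a fixed law with mean one. Given $U$, each of $\lambda$ and $\mu$ is a symmetric sign. A layer is *free* if $E[\lambda\mu\mid U]=0$, and *coupled* if $E[\lambda\mu\mid U]=\psi(U)$. The function $\psi$ is fixed, with $|\psi|\le1$ and $\kappa=E[U\psi(U)]>0$. Let $U_l(v)$ and $\lambda_l(v)$ be the variables of the cube in layer $l$ for which $v\in I^+$.

With $i=i(l)$, and with $I$ ranging over layer $l$, set
$$A_l(x)=\alpha_i\chi(z/b_i)\sum_I\mu_IB\Big(\frac{v-c_I}{b_i}\Big),\qquad A=\sum_lA_l,\qquad A_{\le j}=\sum_{i(l)\le j}A_l,$$
$$\Delta_l(x)=\delta v_1\omega_i(z)\,1\{v\in\textstyle\bigcup I\}\,\big(\tfrac14+A_{\le i-2}(x)\big),\qquad \rho_l(x)=\dfrac{\Delta_l(x)}{\kappa\alpha_iz},$$
$$F=\prod_lU_l(1+\lambda_l\rho_l),\qquad f=Ff_*\Big/\int Ff_* .$$
Our parameter choices will satisfy
$$\tfrac12\le\prod_lU_l\le2,\qquad \sum_l\alpha_{i(l)}b_{i(l)}^{1-p}\le2^d,\qquad \sum_l\frac{\delta}{\kappa\alpha_{i(l)}u_{i(l)}^{1+s}}\le1.\tag{A.3}$$

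**Membership in the model.** We use a standard interpolation bound. If $b\le1$ and the derivatives of each order $j\le\lceil\gamma\rceil$ of a function are $O(ab^{-j})$, then its $\Lambda^\gamma$ norm is $O(ab^{-\gamma})$.

The derivatives of order $j$ of $zA_l$ are $O(\alpha_ib_i^{1-j})$, and those of $\eta^1-\eta^0$ are $O(\delta W^{-j})$. By (A.3), $\eta^0$ and $\eta^1$ have bounded $\Lambda^p$ norms on the whole support of $f_*$.

The $A_l$ do not depend on $z$ for $|z|\le2W$. Hence the $j$th derivative of $\rho_l$ in $z$ is $O(\delta/(\kappa\alpha_iu_i^{1+j}))$. By (A.3), $F(v,\cdot)$ has bounded $\Lambda^s$ norm, $\sup|\rho_l|\to0$, and $1/3\le F\le3$. For large $n$ all these bounds depend only on $(k,p,s)$.

For $|z|\le1$ we have $\eta^0=z(\frac14+A)$ and $\eta^1=(z+\delta v_1\chi(z/W))(\frac14+A)$. Elsewhere both equal $\eta_*$. Since $\sup|A|\to0$ and $\delta/W\to0$, the ratios $\eta^0/z$ and $\eta^1/(z+\delta v_1)$ are positive, and are bounded away from zero for $|z|\le2$. Thus $g_0=\Phi^{-1}((1+\eta)/2)/x'\beta_0$, extended by continuity, satisfies HP5.

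Every realization of $(f,\eta^0)$ or $(f,\eta^1)$ therefore belongs to $\mathcal P$ if $M$ is large. The regressors have all moments, and the conditional density of $x_k$ is smooth and everywhere positive. Together with the global Hölder bound, this gives the claim about OR1–OR5 made after the theorem.

**A chain of mixtures.** Let $\nu$ be the product of $4nf_*(x)\,dx$ and the uniform law on $Y\in\{-1,1\}$. For $0\le t\le L$, let $Q_t$ be the mixture of Poisson processes with $\nu$-intensity
$$F\Big\{1+Y\Big(\eta^0+\sum_{l\le t}\Delta_l\Big)\Big\},$$
where layers $l\le t$ are free and the others are coupled. Let $Q^*$ be the mixture with intensity $F(1+Y\eta^1)$ and all layers free. All these intensities are bounded above and away from zero. Only $Q_0$ and $Q^*$ need to be mixtures over the model.

Since $F\ge1/3$, the process has at least $n$ points with probability tending to one, uniformly. Given the parameters and the number of points, the points under $Q_0$ or $Q^*$ are i.i.d. from a law in $\mathcal P$. An estimator therefore yields a test between $Q_0$ and $Q^*$. If $H(Q_0,Q^*)\le1/4$, it follows that
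$$\inf_{\hat\theta}\sup_{\mathcal P}P(\|\hat\theta-\theta_0\|\ge\delta/2)\ge\tfrac38-o(1).$$

We bound $H(Q_0,Q^*)$ along the chain. For the last link,
$$\eta^1-\eta^0-\sum_l\Delta_l=\delta v_1\Big\{\chi(z/u_1)\big(\tfrac14+A\big)+\sum_i\omega_i\,(A-A_{\le i-2})\Big\}.$$
Conditioning on all the triples gives, with $\alpha_0=\alpha_1$,
$$H^2(Q_L,Q^*)\le Cn\delta^2\Big(u_1+\sum_{i=1}^Ju_{i+1}\alpha_{i-1}^2\Big).\tag{A.4}$$

To compare $Q_{t-1}$ with $Q_t$, condition on all layers except $t$. These have the same law under both mixtures. Put $i=i(t)$, $\rho=\rho_t$ and $\Delta=\Delta_t$. Both conditional mixtures are products over the $O(b_i^{-d})$ columns $\{v\in I^+\}$ of layer $t$. In one column the intensities are
$$q^\pm=U(1+\lambda\rho)(F_0+\mu F_1)\{1+Y(\eta_c+\mu a+\iota^\pm\Delta)\}.\tag{A.5}$$
The sign $-$ refers to $Q_{t-1}$, with a coupled triple and $\iota^-=0$. The sign $+$ refers to $Q_t$, with a free triple and $\iota^+=1$. Here $a=\alpha_iz\chi(z/b_i)B((v-c_I)/b_i)$, the factor $F_0+\mu F_1$ is the product over the other layers, and $\eta_c$ collects the remaining terms of the regression function.

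The functions $\rho,\Delta,F_0,F_1,\eta_c$ do not depend on the triple, because $\Delta_l$ for $l\le t$ involves only shells up to $i-2$. Moreover,
$$\kappa\rho a=\Delta,\qquad \rho F_1=\Delta F_1=0.\tag{A.6}$$
The first identity holds because $a=\alpha_iz$ wherever $\rho\neq0$. For the second, $\mu$ enters the other factors of $F$ only through shells $i+2$ and higher, and these do not meet shell $i$.

**Case 1: $r=r_1$.** Use no layers, so that $A=0$ and $F=1$, and take $\delta=cn^{-r_1}$. Then $H^2(Q_0,Q^*)\le Cn\delta^2W=Cc^{2+1/p}$. A small $c$ suffices.

**Case 2: $r=r_2<r_1$.** Take $J=1$ and $U=\psi=\kappa=1$. With $c\le2^{-d}$, put
$$u_1=h=n^{2r_2-1},\qquad b_1=b=(h^2/n)^{1/(d+3)},\qquad \alpha_1=b^{p-1},\qquad\delta=cn^{-r_2}.$$
By (A.1), $\delta=ch^{1+s}b^{p-1}$, so (A.3) holds. Since $r_2<r_1$, we have $h/W\to0$. Then $(W/b)^{p-1}=ch^{1+s}/W\to0$, as required.

Since $r_2\le r_3$, (A.1) gives $b\ge n^{-1/d}$, so $h^2=nb^{d+3}\ge b^3$. By (A.2), $p>1+s\ge3/2$. Hence $Wb^{2p-2}\le b^2\le h$, and (A.4) is at most $Cc^2$.

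In (A.5) we now have $F_1=0$. Take $F_0\{1+Y(\eta_c+\Delta)\}\nu$ as the reference measure on the column, and put $e=Ya/\{1+Y(\eta_c+\Delta)\}$. Coupling means $\lambda=\mu$. By (A.6) the relative intensities, minus one, are
$$\lambda(\rho+e-\rho^2e)\quad\text{under }-,\qquad\qquad\lambda\rho+\mu e+\lambda\mu\rho e\quad\text{under }+.$$
Both $\rho$ and $e$ tend to zero uniformly. Their $L^2$ norms on the column satisfy
$$\|\rho\|^2\le Cc^2nb^dh^{1+2s}=Cc^2h^{3+2s}b^{-3}\le C,\qquad \|e\|^2\le Cnb^{d+1+2p}=Ch^2b^{2p-2}\le C.$$

We apply Lemma A.1. Clearly $D_1=0$. For $j\ge2$, expand $D_j$ into at most $2\cdot3^j$ tensor products of $\rho$, $e$, $\rho e$ and $\rho^2e$. The terms $\rho^{\otimes j}$ and $e^{\otimes j}$ cancel. The norms of $\rho e$ and $\rho^2e$ are at most $\min\{\|\rho\|,\|e\|\}$. So every remaining term has two factors whose norms multiply to at most $\|\rho\|\|e\|$, and $\|D_j\|\le C^j\|\rho\|\|e\|$. Summing over columns,
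$$H^2(Q_{t-1},Q_t)\le Cc^2\,b^{-d-3}h^{5+2s}b^{2p-2}=Cc^2\,nh\,(h^{1+s}b^{p-1})^2=Cc^2 .$$
There are $2^d$ such links, so a small $c$ suffices.

**Case 3: $r=r_3<\min\{r_1,r_2\}$.** By (A.2), $d>2p+1$. Fix $0<\varepsilon<r_1-r_3$. The constants in the Hellinger bounds below may depend on $\varepsilon$.

Put $\delta=n^{-r_3-\varepsilon}$ and $h=n^{2r_3-1}$. Then $W/h$ is a positive power of $n$. Choose a fixed $J$ with $(W/h)^{1/J}\le n^\varepsilon$, and set
$$u_i=h(W/h)^{(i-1)/J},\qquad b_i^{p-1}=n^{\varepsilon/2}\delta/u_i^{1+s},\qquad \alpha_i=b_i^{p-1}/\log n .$$
Since $b_i^{p-1}\ge W^{p-1-s}$, we have $W/b_i\to0$. By (A.1), $b_i^{p-1}=n^{-(p-1)/d-\varepsilon/2}(h/u_i)^{1+s}$. As $d>2(p-1)$, this gives
$$nb_i^d\le n^{-\varepsilon}h/u_i.\tag{A.7}$$

Let $U$ be uniform on $[1-\frac1{2L},1+\frac1{2L}]$, and let $m=\lceil2/\varepsilon\rceil$. The residual from the $L^2$ projection of $U$ on the span of $U^2,\dots,U^m$ is a nonzero polynomial in $U$. Take $\psi(U)$ to be a small positive multiple of it. Then
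$$\kappa=E[U\psi(U)]>0,\qquad E[U^j\psi(U)]=0\quad(2\le j\le m),\tag{A.8}$$
and (A.3) holds for large $n$.

We have $n\delta^2=n^{-2\varepsilon}/h$. With $i'=\max\{i-1,1\}$, we also have $u_{i+1}\le n^{2\varepsilon}u_{i'}$ and $\alpha_{i'}^2\le\alpha_1^2h/u_{i'}$. So (A.4) is $O(n^{-2\varepsilon}+\alpha_1^2)$, which tends to zero.

Now consider (A.5). By (A.6) the first moments agree:
$$E^+q^+-E^-q^-=YF_0(\Delta-\kappa\rho a)=0 .$$
For $2\le j\le m$, the tensor $(q^-)^{\otimes j}$ is $U^j$ times a linear combination of $1,\lambda,\mu,\lambda\mu$. By (A.8) it has the same mean for a coupled triple as for a free one. Also $|q^+-q^-|\le C|\Delta|$. At points with regressors $x^{(1)},\dots,x^{(j)}$, it follows that
$$\big|E^+(q^+)^{\otimes j}-E^-(q^-)^{\otimes j}\big|\le C\big(|\Delta(x^{(1)})|+\dots+|\Delta(x^{(j)})|\big).$$
Expanding $(q-1)^{\otimes j}$ shows that $D_1=0$ and that $D_j$ obeys the same bound for $2\le j\le m$. For $j>m$ we use $|D_j|\le C^j$.

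Each column has $\nu$-measure at most $Cnb_i^d\to0$, so Lemma A.1 applies. The integral of $\Delta^2$ over all columns is at most $Cn\delta^2u_{i+1}$. Summing over columns and using (A.7),
$$H^2(Q_{t-1},Q_t)\le C\,n\delta^2u_{i+1}\cdot nb_i^d+Cb_i^{-d}(nb_i^d)^{m+1}\le Cn^{-2\varepsilon}+Cn^{1-m\varepsilon}\to0 .$$
The number of links is fixed, so $H(Q_0,Q^*)\to0$. Since $\varepsilon$ can be arbitrarily small, part (i) follows. ∎

### A.2 Proof of Theorem 1.1(ii)

All $O_p$ statements are uniform over $\mathcal P$.

**A preliminary estimator.** On half of the sample, maximize the score $\sum_iY_i1\{x_i'\beta\ge0\}$ over $\beta=(\theta',1)'$ with $\|\theta\|\le M$. The population score at $\theta_0$ exceeds that at $\theta$ by
$$E\big[\,|\eta(x)|\,\big|1\{x'\beta\ge0\}-1\{x'\beta_0\ge0\}\big|\,\big].$$
By HP5, $|\eta|\ge c|x'\beta_0|$ on $S_0$. With HP2, the difference is at least
$$c\int_{[-1,1]^d}\min\{|v'(\theta-\theta_0)|,1\}^2dv\ge c\|\theta-\theta_0\|^2.$$
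Half-spaces form a Vapnik–Chervonenkis class, so the average score is uniformly within $O_p(n^{-1/2})$ of its mean. The maximizer is therefore within $O_p(n^{-1/4})$ of $\theta_0$.

From the other half, take a fixed number of disjoint blocks whose sizes are independent Poisson variables with mean $N$. Here $N$ is a fixed multiple of $n$, chosen so that the total mean is $n/4$. The observations suffice with probability tending to one. We may therefore treat the blocks as independent Poisson processes.

We describe one update of a trial value $\theta$ with $\|\theta-\theta_0\|\le n^{-1/5}$. Put $z=x_k+v'\theta$, and regard $f$ and $\eta$ as functions of $(v,z)$. On $[-1,1]^d\times[-\frac12,\frac12]$ we have $1/M\le f\le M$, $\|f(v,\cdot)\|_{\Lambda^s}\le M$ and $\|\eta\|_{\Lambda^p}\le C$. Let $V=[-\frac12,\frac12]^d$, and let $a_j(v)=\partial_z^j\eta(v,0)/j!$ for integers $1\le j<p$.

The next lemma estimates $a_j$ with the usual bias and variance orders for bandwidth $b$, even when a cube of side $b$ is typically empty.

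**Lemma A.2** *There is a constant $C_0$ with the following property. Let $C_0n^{-1/d}\le b\le n^{-c}$ for some fixed $c>0$, and suppose that $d>2p$ or $nb^k\ge\log^2n$. From one block one can construct estimators $\hat a_j(v)$ such that, uniformly in $v\in V$,*
$$|E\hat a_j(v)-a_j(v)|\le Cb^{p-j},\qquad E(\hat a_j(v)-a_j(v))^2\le Cb^{-2j}\Big(b^{2p}+\frac1{nb^k}\Big).$$
*The estimator at $v$ uses only observations with $\|v_i-v\|_\infty\le\bar b$. Here $\bar b=b$ if $nb^k\ge\log^2n$, and $\bar b^d\le C\log^2n/(nb)$ otherwise.*

*Proof.* Fix $v$. Let $\phi(\xi,\zeta)$ be the vector of monomials of degree less than $p$ on $[-1,1]^d\times[-1,1]$, extended by zero. For $b',b''\le1/2$, the matrices
$$G(b',b'')=\int(\phi\phi')(\xi,\zeta)\,f(v+b'\xi,b''\zeta)\,d\xi\,d\zeta$$
have eigenvalues in a fixed interval $[c_1,C_1]$ with $c_1>0$. Put $\tau=1/(2C_1)$ and $c_0=\tau c_1$, so that $\|\mathrm{Id}-\tau G\|\le1-c_0$. Fix $\varrho<1$ with $(1-c_0)\varrho^{-p}\le1-c_0/2$.

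For $l\ge0$ define
$$b_l=b\varrho^{-l},\qquad N_l=(1-\varrho)\varrho^lN,\qquad t_l=(N_lb_l^k)^{-1/2}=t_0(b/b_l)^{d/2}.$$
Let $L$ be the first index with $nb\,b_L^d\ge\log^2n$, and let $\bar b=b_L$. Then $b_L$ is at most a negative power of $n$, and $t_L\le C/\log n$. If $L\ge1$, then also $t_L\ge c/\log n$, so $b_l^p\le t_l$ for all $l\le L$.

Thin the block into independent Poisson samples with means $N_0,\dots,N_L$, using the same split for every $v$. With sums over sample $l$, and for $b_l\le b_j\le1/2$, put
$$\hat G_{lj}=\frac1{N_lb_l^db_j}\sum_i(\phi\phi')\Big(\frac{v_i-v}{b_l},\frac{z_i}{b_j}\Big),\qquad \hat u_l=\frac1{N_lb_l^k}\sum_iY_i\,\phi\Big(\frac{v_i-v}{b_l},\frac{z_i}{b_l}\Big).$$
Then $E\hat G_{lj}=G(b_l,b_j)$. Since $s\ge1/2$ and $f$ is bounded,
$$\|E\hat G_{lj}-E\hat G_{l,j+1}\|\le Cb_j^{1/2},\qquad E\|\hat G_{lj}-E\hat G_{lj}\|^2\le Ct_l^2\,b_l/b_j.\tag{A.9}$$

Let $\pi$ be the Taylor polynomial of $\eta$ at $(v,0)$ of degree $\lceil p\rceil-1$. Define $\gamma_l$ by $\pi(v+b_l\xi,b_l\zeta)=\phi(\xi,\zeta)'\gamma_l$ on $[-1,1]^k$. For $l'>l$ we have $\gamma_l=D_{ll'}\gamma_{l'}$, where $D_{ll'}$ is a known diagonal matrix with entries in $(0,1]$. By Taylor's theorem, $R_l=\hat u_l-\hat G_{ll}\gamma_l$ satisfies
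$$\|ER_l\|\le Cb_l^p,\qquad E\|R_l\|^2\le C(b_l^{2p}+t_l^2).\tag{A.10}$$

We construct $\hat\gamma_L,\dots,\hat\gamma_0$ in turn. Write $e_l=\hat\gamma_l-\gamma_l$, $B_l=\|Ee_l\|$ and $\Sigma_l=(E\|e_l\|^2)^{1/2}$.

*The coarsest level.* Put $\hat\gamma_L=\hat G_{LL}^{-1}\hat u_L$ if the smallest eigenvalue of $\hat G_{LL}$ is at least $c_1/2$, and $\hat\gamma_L=0$ otherwise. By Bernstein's inequality the latter event has probability at most $Ce^{-c\log^2n}$. On the former event, condition on the regressors. The variance is then $O(t_L^2)$. The bias is at most $Cb_L^p$ times $t_L^2$ times the number of points in the cube, and this normalized count has bounded second moment. Since $\gamma_L$ is bounded,
$$B_L\le Cb_L^p,\qquad\Sigma_L\le C(b_L^p+t_L).$$

*The recursion.* Suppose $L\ge1$. Then $d>2p$, and we can fix $\vartheta$ with $1/d<\vartheta<1/(2p)$. Let $w\le1/2$ be a small constant, and let $j_*$ be the last index with $b_{j_*}\le w$. For $l<L$ and $l\le j<j_*$, let $l(j)$ be the first index with $b_{l(j)}\ge b_lb_j^{-\vartheta}$, or $L$ if that is smaller. Then $l(j)>l$, and
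$$b_{l(j)}\le Cb_lb_j^{-\vartheta},\qquad t_{l(j)}\le\min\{t_l,\ t_lb_j^{d\vartheta/2}+t_L\}.\tag{A.11}$$
Omitting the subscripts of $D$, define
$$\hat\gamma_l=D\hat\gamma_{l+1}+\tau\Big\{\hat u_l-\hat G_{lj_*}D\hat\gamma_{l+1}-\sum_{j=l}^{j_*-1}(\hat G_{lj}-\hat G_{l,j+1})D\hat\gamma_{l(j)}\Big\}.$$
In this formula the matrix differences with small means and large variances multiply the coarse, stable estimates. The matrices telescope to $\hat G_{ll}$, so
$$e_l=(\mathrm{Id}-\tau\hat G_{lj_*})De_{l+1}-\tau\sum_j(\hat G_{lj}-\hat G_{l,j+1})De_{l(j)}+\tau R_l .$$
Sample $l$ is independent of all $e_{l'}$ with $l'>l$.

*Bias.* Suppose $B_{l'}\le Kb_{l'}^p$ for all $l'>l$. Taking expectations and using (A.9)–(A.11),
$$B_l\le Kb_l^p\Big\{1-\frac{c_0}2+C\sum_jb_j^{1/2-p\vartheta}\Big\}+Cb_l^p .$$
The sum is geometric and is $O(w^{1/2-p\vartheta})$. For small $w$ and large $K$, induction gives $B_l\le Kb_l^p$ for every $l$.

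*Second moment.* Suppose $\Sigma_{l'}\le Kt_{l'}$ for all $l'>l$. Minkowski's inequality and independence give
$$\Sigma_l\le\big\{1-c_0+Ct_l(b_l/w)^{1/2}\big\}\Sigma_{l+1}+C\sum_j\big\{b_j^{1/2}+t_l(b_l/b_j)^{1/2}\big\}\Sigma_{l(j)}+Ct_l .$$
Now $t_lb_l^{1/2}=(N_lb_l^d)^{-1/2}\le(N_0b^d)^{-1/2}\le CC_0^{-d/2}$. The geometric sums $\sum_jb_j^{(d\vartheta-1)/2}$ and $\sum_j(b_l/b_j)^{1/2}$ are bounded. By (A.11),
$$\Sigma_l\le Kt_l\big\{1-c_0+Cw^{1/2}+CC_0^{-d/2}w^{-1/2}+Ct_L\big\}+Ct_l .$$
Choose $w$ small and then $C_0$ large. For large $n$ the braces are at most $1-c_0/2$, and induction gives $\Sigma_l\le Kt_l$ for large $K$.

In all cases $B_0\le Cb^p$ and $\Sigma_0\le C(b^p+t_0)$. Take $\hat a_j(v)$ to be $b^{-j}$ times the entry of $\hat\gamma_0$ that corresponds to $\zeta^j$. ∎

**The corrected score.** Set
$$h=n^{2r-1},\qquad b=\max\big\{h\log^2n,\ (h^2/n)^{1/(k+2)},\ C_0n^{-1/d}\big\}.$$
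If $d\le2p$, then $r=r_1$ by (A.2), so $nh^k\ge1$ and $nb^k\ge\log^2n$. Lemma A.2 therefore applies in every case. By (A.1),
$$h\le b,\qquad(h/b)^2\le nb^k,\qquad h^p+h^{1+s}b^{p-1}\le Cn^{-r},\qquad (nh)^{-1}=n^{-2r}.\tag{A.12}$$

Let $\mathcal K$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil p+s\rceil$. From a second block compute
$$T=\frac1{Nh}\sum_iv_i\,1\{v_i\in V\}\,\mathcal K(z_i/h)\Big\{Y_i-\sum_{1\le j<p}\hat a_j(v_i)z_i^j\Big\}.$$
Put $m_j(v)=h^{-1}\int\mathcal K(z/h)z^jf(v,z)\,dz$. Expanding $f$ in $z$ gives $|m_j|\le Ch^{j+s}$ for $1\le j<p$. Expanding $\eta$ in $z$ gives
$$E[T\mid\hat a]=\int_Vv\,\eta(v,0)m_0(v)\,dv+Z+O(h^p),\qquad Z=\sum_j\int_Vv\,(a_j-\hat a_j)\,m_j\,dv .$$

Lemma A.2 and (A.12) imply $h^{2j}E\hat a_j(v)^2\le C$. Hence $E\|T-E[T\mid\hat a]\|^2\le C/(nh)$. They also give $\|EZ\|\le Ch^{1+s}b^{p-1}$.

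Under Poisson sampling, the estimates at two points more than $2\bar b$ apart in sup norm are independent. Therefore
$$E\|Z-EZ\|^2\le C\,\bar b^d\,h^{2s}(h/b)^2\Big(b^{2p}+\frac1{nb^k}\Big).$$
The term containing $b^{2p}$ is at most $C(h^{1+s}b^{p-1})^2$. If $nb^k\ge\log^2n$, the other term is $Ch^{2+2s}/(nb^3)$. Otherwise (A.12) bounds it by $Ch^{2s}\log^2n/(nb)$. Both are $O(1/(nh))$. Altogether,
$$T=\int_Vv\,\eta(v,0)m_0(v)\,dv+O_p(n^{-r}).\tag{A.13}$$

**The update.** Let $e=\theta_0-\theta$, so that the true index is $z+v'e$. Let $a^\circ(v)$ and $f^\circ(v)$ be the values of $\partial_z\eta$ and $f$ where this index vanishes. Both are bounded above and away from zero. So $\Gamma=\int_Vvv'a^\circ f^\circ\,dv$ has a bounded inverse. With $\gamma=\min\{p-1,1/2\}$,
$$\eta(v,z)=a^\circ(v)(z+v'e)+O(|z+v'e|^{1+\gamma}),\qquad f(v,z)=f^\circ(v)+O(|z+v'e|^\gamma).\tag{A.14}$$
The integral in (A.13) thus equals $\Gamma e+O(\|e\|(\|e\|+h)^\gamma)$.

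With $h_1=n^{-1/10}$, compute from the second block
$$\hat\Gamma=\frac3{2Nh_1^3}\sum_iv_iv_i'\,Y_iz_i\,1\{v_i\in V,\ |z_i|\le h_1\}.$$
By (A.14) its bias for $\Gamma$ is $O(\|e\|/h_1+h_1^\gamma)$. Its variance is $O(1/(nh_1^3))$. Hence $\hat\Gamma=\Gamma+O_p(n^{-\gamma/10})$.

Put $\theta^+=\theta+\hat\Gamma^{-1}T$, or $\theta^+=\theta$ if $\hat\Gamma$ is singular. Uniformly over trial values with $\|\theta-\theta_0\|\le n^{-1/5}$,
$$\|\theta^+-\theta_0\|=O_p\big(n^{-c_2}\|\theta-\theta_0\|+n^{-r}\big),\qquad c_2=\gamma\min\{1/10,\,1-2r\}>0 .$$
Since $r>1/3$, the new value is again within $n^{-1/5}$ of $\theta_0$ with probability tending to one. Start from the preliminary estimator and apply $\lceil1/c_2\rceil$ updates, each with two fresh blocks. The result is within $O_p(n^{-r})$ of $\theta_0$. ∎

### A.3 Proof of Corollary 1.2

By Theorem 1.1, the rate $n^{-r_1}$ is attainable exactly when $r=r_1$. By (A.2) this is condition (1.1). The right side of (1.1) is nonpositive when $k\le2p+1$.

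Each of the two expressions on the right of (1.1) is a quadratic in $p$. Their suprema over $p>1$ are
$$\frac{(k-3)_+^2}{8(k+2)}\qquad\text{and}\qquad\frac{(k-4)_+^2}{8(k-1)} .$$
Both are nondecreasing in $k$. At $k=14$ they equal $121/128$ and $100/104$, so (1.1) holds with $s=1$ for all $p>1$ when $k\le14$. At $k=15$ the second equals $121/112$, so (1.1) fails with $s=1$ for some $p$ whenever $k\ge15$. ∎
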